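# Window Cuts for Choice Network Revenue Management with Overlapping Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The segment-based program $SDCP$ for choice network revenue management has the same value as the choice deterministic linear program $CDLP$ when consideration sets are disjoint. With $L$ overlapping segments, both $SDCP$ and its randomized version $RCP$ can exceed $CDLP$ by a factor approaching $L$. We tighten them with *window cuts*, which constrain sales on the intersection of every $k$ consideration sets. For fixed $k$, the number of added variables is exponential only in the size of these intersections. Suppose choice is substitutable, as in every random-utility model, and each segment overlaps at most $d$ others. Then, for all fares, capacities and horizons, the new bound is within a factor $e(d+1)^{k/(k+1)}+e(k-1)$ of $CDLP$. For each fixed $k$ this exponent is exact, even under multinomial-logit (MNL) choice. The case $k=1$ shows that the known formulation with all product cuts has worst-case ratio $\Theta(\sqrt L)$. The case $k=2$ gives an MNL formulation with ratio $\Theta(L^{2/3})$, whereas the existing formulation $SBLP+$, which is exponential in the same parameter, has ratio $\Theta(L)$. The guarantees hold against the dynamic program if the factor is increased by the largest number of resources in a product.

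**Key words.** network revenue management, consideration sets, valid inequalities, randomized rounding

## 1 Introduction and literature review

In network revenue management a firm sells products that draw on shared, perishable resources, such as itineraries on a flight network. When customers choose among the products on offer, the firm must select an offer set in each period without knowing the segment of the next customer. The dynamic program is too large to solve, so upper bounds on its value are used to design and evaluate controls.

The standard bound is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [9] and Liu and van Ryzin [14]. Generating its columns is NP-hard when consideration sets overlap (Bront, Méndez-Díaz, and Vulcano [2]). Talluri [19] introduced the segment-based bounds $SDCP$ and $RCP$ and proved
$$V^{DP}\le V^{RCP}\le V^{SDCP},\qquad V^{CDLP}\le V^{SDCP},$$
with $V^{SDCP}=V^{CDLP}$ for non-overlapping segments.

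Two tightenings address overlap. The product cuts of Meissner, Strauss, and Talluri [17] give a program $SDCP+$ that is exponential in the size of the consideration sets. For MNL choice, [19] adds cuts to the sales-based program of Gallego, Ratliff, and Shebalov [10]. The result, $SBLP+$, is exponential only in the size of pairwise intersections. Strauss and Talluri [18] identify structures, such as trees, on which $SDCP+$ equals $CDLP$. Kunnumkal and Talluri [13] obtain further bounds from value-function approximations.

Worst-case results for general overlap come from assortment optimization. El Housni and Topaloglu [6] show that customizing the offer set by segment can raise revenue by a factor linear in $L$. Désir, Goyal, and Zhang [4] show that mixtures of MNL models are hard to approximate within $L^{1-\delta}$. Aouad, Farias, Levi, and Segev [1] and Feldman, Paul, and Topaloglu [7] give factors linear in the length of customers' preference lists. We know of no earlier guarantee for a segment-based bound that is sublinear in $L$ for arbitrary consideration sets.

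Our contributions, all for substitutable choice, are the following.

(i) We define formulations $SDCP_k$ and prove that, for fixed $k$, they are within a factor $O((d+1)^{k/(k+1)})$ of $CDLP$ (Theorem 1). The theorem includes the equality of [19] as the case $d=0$. It also gives $V^{SDCP+}\le\sqrt{eL}\,V^{CDLP}$.

(ii) We tighten $RCP$ with the same cuts and bound its ratio to the dynamic program (Theorem 2).

(iii) We give MNL instances showing that every exponent is exact, and that the ratios of $SDCP$, $RCP$ and $SBLP+$ are linear in $L$ (§3).

| Bound | Cuts enumerate subsets of | Worst-case ratio to $V^{CDLP}$ |
|---|---|---|
| $SDCP$, $RCP$ | no cuts | $L$ |
| $SBLP+$ (MNL) | pairwise intersections | between $L/2$ and $L$ |
| $SDCP_k$, $k$ fixed | $k$-fold intersections | $\Theta(L^{k/(k+1)})$ |
| $SDCP_2$ | pairwise intersections | $\Theta(L^{2/3})$ |
| $SDCP_1$, $SDCP+$ | consideration sets | $\Theta(\sqrt L)$ |

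Table 1: Suprema over substitutable instances with at most $L$ segments. The lower bounds use only MNL choice.

### 1.1 Notation

There are $T$ periods and $I$ resources with integer capacities $c$. We write $J$ for both the set of products and their number. Product $j$ has fare $r_j\ge0$ and uses the resources given by column $A_j$ of a 0-1 matrix $A$. No product uses more than $\nu$ resources. For $x\in\mathbb R^J$ and $K\subseteq J$, the vector $x|_K$ equals $x$ on $K$ and zero elsewhere.

### 1.2 Demand model

Periods are independent, and each has at most one arrival. A customer of segment $l$ arrives with probability $\lambda_l>0$, where $\sum_{l=1}^L\lambda_l\le1$. The segment has a consideration set $C_l\subseteq J$. Offered $S$, its customer buys $j$ with probability $P_{lj}(S)=P_{lj}(S\cap C_l)$, which is zero unless $j\in S\cap C_l$. Let $P_l(S)$ be the vector of these probabilities. The expected sales vector in one period is
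$$p(S)=\sum_l\lambda_lP_l(S).$$

We assume throughout that choice is *substitutable*:
$$P_{lj}(S')\ge P_{lj}(S)\quad\text{whenever } j\in S'\subseteq S.\tag{1}$$
Every random-utility model satisfies (1). An example is the MNL model, in which $P_{lj}(S)=v_{lj}/(1+\sum_{i\in S\cap C_l}v_{li})$ for $j\in S\cap C_l$.

#### 1.2.1 Overlapping segments

Distinct segments $l$ and $m$ *overlap* if $C_l\cap C_m\ne\emptyset$. We assume that each segment overlaps at most $d$ others, where $0\le d\le L-1$. Let $n_j$ be the number of segments that consider product $j$. After discarding products that nobody considers, $1\le n_j\le d+1$.

### 1.3 Dynamic program

With remaining capacity $c'$, the available products are $J(c')=\{j:A_j\le c'\}$. The value functions satisfy $V_{T+1}=0$ and
$$V_t(c')=V_{t+1}(c')+\max_{S\subseteq J(c')}\sum_{j\in S}p_j(S)\big[r_j+V_{t+1}(c'-A_j)-V_{t+1}(c')\big].$$
The optimal expected revenue is $V^{DP}=V_1(c)$.

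## 2 Approximations and upper bounds

### 2.1 $CDLP$, $SDCP$ and product cuts

Define
$$\mathcal P(K)=\operatorname{conv}\{p(S):S\subseteq K\},\qquad \mathcal P_l=\operatorname{conv}\{P_l(S):S\subseteq C_l\}.$$
In terms of sales per period, each deterministic bound has the form
$$\max\{T\,r\cdot x:\ TAx\le c,\ x\in\mathcal X\}.\tag{2}$$
For $CDLP$, $\mathcal X=\mathcal P(J)$. For $SDCP$, $\mathcal X=\sum_l\lambda_l\mathcal P_l$; that is,
$$x=\sum_l\lambda_l\,E[P_l(S_l)]\tag{3}$$
for some random sets $S_l\subseteq C_l$.

The product cuts of $SDCP+$ require in addition that $\Pr(S_l\supseteq F)=\Pr(S_m\supseteq F)$ for all $l,m$ and all $F\subseteq C_l\cap C_m$. By inclusion-exclusion, this says that $S_l\cap C_m$ and $S_m\cap C_l$ have the same distribution.

We use a known consequence of substitutability; see, for example, the sub-assortment sampling of Feng, Niazadeh, and Saberi [8].

**Lemma 1.** *If $x\in\mathcal P(J)$ and $0\le y\le x|_K$, then $y\in\mathcal P(K)$. Likewise, if $0\le y\le x\in\mathcal P_l$, then $y\in\mathcal P_l$.*

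**Proof**

Take $\pi\in\mathbb R^J$ and let $K^+=\{j\in K:\pi_j>0\}$. By (1),
$$\pi\cdot y\le\sum_{j\in K^+}\pi_jx_j\le\max_S\sum_{j\in K^+}\pi_jp_j(S)\le\max_S\pi\cdot p(S\cap K^+).$$
So no hyperplane separates $y$ from $\mathcal P(K)$. The second statement is the case of a single segment. □

### 2.2 Window cuts ($SDCP_k$)

For a set $Q$ of $k$ distinct segments, call $K_Q=\bigcap_{l\in Q}C_l$ a *window of order $k$*. Its *window cut* requires a random set $S_Q\subseteq K_Q$ such that
$$x_j\le E[p_j(S_Q)]\qquad\text{for all } j\in K_Q.\tag{4}$$
These constraints are linear in $x$ and the distribution of $S_Q$. By Lemma 1 they are equivalent to $x|_{K_Q}\in\mathcal P(K_Q)$.

The right-hand side of (4) counts sales to all segments, including those outside $Q$. No consistency is required between different windows.

Let $SDCP_k$ be program (2) with constraints (3) and the cuts (4) for all windows of order $k$. Denote its value by $V^k$.

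**Proposition 1.** $V^{CDLP}\le V^{SDCP+}\le V^1\le V^2\le\cdots\le V^{SDCP}$.

**Proof**

For the first inequality, take a random offer set $S$ that solves $CDLP$ and put $S_l=S\cap C_l$.

For the second, let $x$ and $(S_l)$ be feasible for $SDCP+$. For $j\in C_l$, substitutability and the product cuts give
$$x_j\le\sum_m\lambda_mE[P_{mj}(S_m\cap C_l)]=\sum_m\lambda_mE[P_{mj}(S_l\cap C_m)]=E[p_j(S_l)].$$
This is (4) for $Q=\{l\}$.

Every window of order $k+1$ lies inside one of order $k$, so $V^k\le V^{k+1}$ by Lemma 1. Dropping the cuts gives $SDCP$. □

### 2.3 Relationship between $SDCP_k$ and $CDLP$

We turn a solution of $SDCP_k$ into a single random offer set in two ways. The first works well for products that few segments consider, and the second for products that many consider. Balancing a low-degree method against a high-degree one is a familiar device (Wigderson [20]). The first method is a segment-side analogue of the random sampling of products in [1].

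**Lemma 2.** *Let $x$ satisfy (3), and let $0\le\theta\le1$. There is a random offer set $X$ with*
$$E[p_j(X)]\ge\frac{\theta(2-n_j\theta)}{e}\,x_j\qquad\text{for all } j.$$

**Proof**

Activate each segment with probability $\theta$, independently of the other segments and of the sets $S_l$. Offer
$$X=\bigcup_{l\text{ active}}\Big(S_l\setminus\bigcup_{m\ne l,\ m\text{ active}}C_m\Big).$$
Then $X\cap C_l\subseteq S_l$ for every active $l$.

Fix $j\in C_l$. With probability $\theta(1-\theta)^{n_j-1}$, segment $l$ is the only active segment that considers $j$. On that event, $j\in S_l$ implies $j\in X$, so $P_{lj}(X)\ge P_{lj}(S_l)$ by (1). Summing over $l$ gives
$$E[p_j(X)]\ge\theta(1-\theta)^{n_j-1}x_j.$$

It remains to show that $(1-\theta)^{n-1}\ge(2-n\theta)/e$ for integers $n\ge1$. This is clear if $n=1$ or $n\theta\ge2$. Otherwise, the tangent to the convex function $(1-\theta)^{n-1}$ at $\theta=1/n$ gives
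$$(1-\theta)^{n-1}\ge(1-1/n)^{n-1}(2-n\theta)\ge(2-n\theta)/e.$$
□

**Lemma 3.** *Let $x\ge0$ satisfy all window cuts of order $k$, and put $\Gamma=\min\{L^k,\ e(d+1)^k\}$. There is a random offer set $X$ with*
$$E[p_j(X)]\ge\frac{(n_j-k+1)_+^k}{\Gamma}\,x_j\qquad\text{for all } j.$$

**Proof**

If $k>d+1$, the right-hand side is zero. So assume $k\le d+1$. Product $j$ lies in $K_Q$ for exactly $\binom{n_j}{k}$ sets $Q$. For every integer $n\ge k$,
$$\binom{n_j}{k}\Big/\binom nk\ge\frac{(n_j-k+1)_+^k}{n^k}.\tag{5}$$

First, choose $Q$ uniformly among the $\binom Lk$ sets and offer $S_Q$. By (4) and (5), this proves the claim with denominator $L^k$.

For the other denominator, let $M=\binom{d+1}{k}$. Select each $Q$ with probability $1/M$, independently of the other selections and of the sets $S_Q$. Let $X$ be the union of the selected sets $S_Q$.

Fix a segment $m$. If $K_Q$ meets $C_m$, then every member of $Q$ equals or overlaps $m$. Hence at most $M$ sets $Q$ have a window that meets $C_m$.

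Now fix $j\in C_m$. For each $Q$ with $j\in K_Q$, consider the event that $Q$ is the only selected set whose window meets $C_m$. These events are disjoint, and each has probability at least
$$\frac1M\Big(1-\frac1M\Big)^{M-1}\ge\frac1{eM}.$$
On the event for $Q$ we have $X\cap C_m=S_Q\cap C_m$. Therefore
$$E[P_{mj}(X)]\ge\frac1{eM}\sum_{Q:\,j\in K_Q}E[P_{mj}(S_Q)].$$
Multiply by $\lambda_m$ and sum over the segments $m$ that consider $j$. By (4), $E[p_j(X)]\ge\binom{n_j}{k}x_j/(eM)$. Now apply (5) with $n=d+1$. □

**Theorem 1.** *Assume substitutable choice. For $k\ge1$, let*
$$\gamma_k=\min\Big\{d+1,\ \ e(d+1)^{\frac{k}{k+1}}+e(k-1),\ \ (eL)^{\frac{k}{k+1}}+e(k-1)\Big\}.$$
*If $x$ satisfies (3) and all window cuts of order $k$, then $x/\gamma_k\in\mathcal P(J)$. Consequently, for all fares, capacities and horizons,*
$$V^{CDLP}\le V^k\le\gamma_k\,V^{CDLP}.$$

**Proof**

By Lemma 1, it is enough to find a random offer set $X$ with $E[p(X)]\ge x/\gamma_k$. Since $\gamma_k\ge1$, scaling $x$ by $1/\gamma_k$ preserves the capacity constraints.

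For the factor $d+1$, color the segments greedily with $d+1$ colors so that overlapping segments differ. Choose a color uniformly and offer the union of the sets $S_l$ of that color. Each segment of the chosen color sees exactly its own set. Thus $E[p(X)]\ge x/(d+1)$.

For the other two factors, put
$$h=(\Gamma/e)^{1/(k+1)},\qquad\tau=h+k-1.$$
The smaller of the two factors is $e\tau$. If $\tau<1$, then $k=1$ and $\Gamma=L\le2$. In that case $d+1\le L\le\sqrt{eL}=e\tau$, and the coloring suffices. So assume $\tau\ge1$.

Lemma 2 with $\theta=1/\tau$ gives a set $X'$ with
$$e\tau\,E[p_j(X')]\ge\Big(1-\frac{n_j-\tau}{\tau}\Big)x_j.\tag{6}$$
The convex function $n\mapsto(n-k+1)_+^k$ lies above its tangent at $n=\tau$, which is $h^k(1+k(n-\tau)/h)$. Also $\Gamma=eh^{k+1}$ and $\tau\ge h$. Lemma 3 therefore gives a set $X''$ with
$$e\tau\,E[p_j(X'')]\ge eh\,E[p_j(X'')]\ge\Big(1+\frac{k(n_j-\tau)}{h}\Big)x_j.\tag{7}$$
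Offer $X'$ with probability $k\tau/(h+k\tau)$ and $X''$ otherwise. The terms in $n_j-\tau$ in (6) and (7) cancel, leaving $e\tau\,E[p_j(X)]\ge x_j$ for every $j$. □

The coloring step uses no cuts, so $V^{SDCP}\le(d+1)V^{CDLP}$. For $d=0$ this is the equality in [19, Theorem 2]. Taking $k=1$ and using Proposition 1 gives a guarantee for product cuts.

**Corollary 1.** *Under substitutable choice, $V^{SDCP+}\le\min\{\sqrt{eL},\ e\sqrt{d+1}\}\,V^{CDLP}$.*

The results of [19] for $SDCP$ and $RCP$ do not assume (1). Once segments overlap, however, the ratio $V^{SDCP}/V^{CDLP}$ is unbounded without some such assumption. Take two segments with arrival probabilities $1/2$, and two unit-fare products with separate capacities $T$ and $1$. The first segment buys product 1 if both products are offered, and otherwise buys nothing. The second buys product 2 whenever it is offered. Then $V^{SDCP}\ge T/2$ and $V^{CDLP}\le2$.

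### 2.4 $DP$, $SDCP_k$ and the randomized program

Let $N=(N_1,\dots,N_L)$ count the arrivals of each segment over the horizon. For each value of $N$, the program $RCP$ chooses sales vectors $y_l(N)$ with
$$y_l(N)\in N_l\mathcal P_l,\qquad A\sum_ly_l(N)\le c.\tag{8}$$
It maximizes $T\,r\cdot x$, where $x=E[\sum_ly_l(N)]/T$.

Define $RCP_k$ by also imposing the window cuts of order $k$ on $x$. The cuts link the scenarios and restore part of the non-anticipativity that $RCP$ drops. Related randomized bounds appear in Kunnumkal [12].

The last step of the next proof is the standard exact-selection argument for contention resolution; see Ma, MacRury, and Zhang [15]. For $d=0$ it gives the known factor $1+\nu$ of Ma, Rusmevichientong, Sumida, and Topaloglu [16].

**Theorem 2.** *Under substitutable choice, for every $k\ge1$,*
$$V^{DP}\le V^{RCP_k}\le\min\{V^{RCP},V^k\}\qquad\text{and}\qquad V^k\le(\gamma_k+\nu)\,V^{DP}.$$

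**Proof**

Take an optimal policy, with offer set $X_t$ in period $t$. Let $y_l(N)$ be its expected sales to segment $l$ given $N$.

Condition first on the whole sequence of arriving segments. The set $X_t$ depends only on earlier periods, and a segment-$l$ customer in period $t$ chooses according to $P_l(X_t)$. Hence the conditional expected sales to segment $l$ lie in $N_l\mathcal P_l$. Averaging over sequences with the same $N$ preserves this. The policy respects capacity on every path, so (8) holds.

The arrival in period $t$ is independent of $X_t$. Therefore $x=\frac1T\sum_tE[p(X_t)]\in\mathcal P(J)$, and $x$ satisfies the cuts by Lemma 1. This proves $V^{DP}\le V^{RCP_k}$.

Dropping the cuts gives $V^{RCP_k}\le V^{RCP}$. By convexity, (8) implies $E[y_l(N)]\in\lambda_lT\mathcal P_l$ and $TAx\le c$. Hence $V^{RCP_k}\le V^k$.

Finally, let $x$ be optimal for $SDCP_k$ and write $g=\gamma_k+\nu$. We construct a policy that sells each product $j$ with probability exactly $x_j/g$ in every period. Suppose this has been done before period $t$.

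If $x_j>0$, every resource $i$ used by $j$ has $c_i\ge1$. Its expected consumption so far is at most $c_i/g$. By Markov's inequality, it is exhausted with probability at most $1/g$. So $j$ is available with probability
$$\alpha_{jt}\ge1-\nu/g=\gamma_k/g.$$

Given the set $U$ of available products, put $y_j=x_j/(g\alpha_{jt})$ if $j\in U$ and $x_j>0$, and $y_j=0$ otherwise. Then $y\le(x/\gamma_k)|_U$. Theorem 1 and Lemma 1 give a random subset of $U$ with expected sales $y$. Offering it completes the induction. The policy earns $V^k/g$. □

### 2.5 Solution procedure

Let $\kappa_k$ be the largest size of a window of order $k$. At most $L\binom d{k-1}$ sets $Q$ have a nonempty window. Each adds at most $2^{\kappa_k}$ nonnegative variables and $\kappa_k+1$ constraints to $SDCP$.

For MNL choice, [10] gives the compact description
$$\mathcal P_l=\Big\{y\in\mathbb R_+^{C_l}:\ y_j\le v_{lj}\Big(1-\sum_iy_i\Big)\text{ for all } j\in C_l\Big\}.$$
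Then $SDCP_2$ is a linear program with $O(LJ+Ld\,2^{\kappa_2})$ variables and $O(I+LJ+Ld\,\kappa_2)$ constraints other than nonnegativity. By comparison, $SBLP+$ adds up to $L^2(J+1)2^{\kappa_2}$ variables and $L^22^{\kappa_2}$ cuts.

We do not claim that $V^2\le V^{SBLP+}$ on every instance. The window cuts can, however, be added to $SBLP+$, which gives a bound at least as tight as both. The program $RCP_k$ is a two-stage stochastic program, and we make no running-time claim for it.

## 3 Worst-case instances for MNL

### 3.1 Blocking systems

We use the geometric scaling of fares and arrival rates that is standard in hardness proofs for assortment optimization [1, 4].

In a *blocking system*, each product $j$ has an owner $o(j)\in\{1,\dots,L\}$ and blocks some segments of index greater than $o(j)$. Let $W_l$ be the products owned by $l$, and $D_l$ the products that block $l$. Product $j$ *succeeds* in $S$ if $j\in S$ and $S\cap D_{o(j)}=\emptyset$. Let $OPT$ be the largest number of products that succeed in one set.

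For $0<\epsilon\le1/2$, define an MNL instance by
$$C_l=W_l\cup D_l,\qquad\lambda_l=\epsilon^{2l-1},\qquad r_j=\epsilon^{-2o(j)},\qquad v_{lj}=\begin{cases}\epsilon,&j\in W_l,\\1/\epsilon,&j\in D_l.\end{cases}$$
Take $T=1$ and one resource of capacity 1, used by all products. The capacity constraint is redundant, so $V^{DP}=V^{CDLP}$ and $V^{RCP}=V^{SDCP}$.

**Lemma 4.** *For all $j$ and $S$,*
$$\big|r_jp_j(S)-\mathbb 1[j\text{ succeeds in }S]\big|\le(J+2)\epsilon.$$
*In particular, $|V^{CDLP}-OPT|\le J(J+2)\epsilon$.*

**Proof**

Both terms vanish if $j\notin S$. For $j\in S$, its owner $l$ contributes
$$r_j\lambda_lP_{lj}(S)=\frac1{1+\epsilon|S\cap W_l|+|S\cap D_l|/\epsilon}.\tag{9}$$
This lies in $[1-J\epsilon,1]$ if $j$ succeeds, and in $[0,\epsilon]$ otherwise. The other segments contribute at most $\sum_{m>l}\epsilon^{2(m-l)-1}\le2\epsilon$. □

### 3.2 $SDCP$, $RCP$ and $SBLP+$

We need one property of $SBLP+$, which is program (30) of [19]. Its auxiliary variables are indexed by pairs of segments, and no constraint contains auxiliary variables of two different unordered pairs. Hence sales $\lambda_lTy_l$ that respect capacity are feasible for $SBLP+$ whenever
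$$(y_l,y_m)\in\operatorname{conv}\{(P_l(S),P_m(S)):S\subseteq J\}\qquad\text{for all } l\ne m.\tag{10}$$
To see this, take a distribution realizing (10) for each pair. Define that pair's variables from it by equations (21)–(25) of [19], as in the proof of Proposition 2 there.

The linear gap of $SDCP$ below is the customization gap studied in [6]. The new part concerns $SBLP+$.

**Proposition 2.** *For every $L\ge2$ and $\delta>0$, there is an MNL instance with $L$ segments in which*
$$V^{RCP}=V^{SDCP}\ge(L-\delta)V^{CDLP},\qquad V^{SBLP+}\ge(L/2-\delta)V^{CDLP}.$$

**Proof**

Let each segment own one product, which blocks all later segments. Then $OPT=1$. Offering each segment its own product earns $L/(1+\epsilon)$ in $SDCP$. Fix $\epsilon$ small enough for the first claim.

Now add to each $C_l$ a private product with fare zero and weight $M$, and let $e_l$ be its unit vector. By (1), this changes neither $V^{CDLP}$ nor $V^{SDCP}$.

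Let $\mathcal Z_l$ be the convex hull of $e_l$ and the original $\mathcal P_l$. It is full-dimensional in the coordinates of the enlarged consideration set. Choose interior points $z_l\in\mathcal Z_l$ with
$$\sum_l\lambda_l\,r\cdot z_l\ge(L-2\delta)V^{CDLP},$$
and put $y_l=(z_l+e_l)/2$.

As $M\to\infty$, each point $(P_l(S),P_m(S))$ converges. The convex hull of the limits contains $\mathcal Z_l\times\{e_m\}$ and $\{e_l\}\times\mathcal Z_m$. Taking midpoints, it contains
$$\tfrac12(\mathcal Z_l+e_l)\times\tfrac12(\mathcal Z_m+e_m),$$
so $(y_l,y_m)$ lies in its interior. An interior point of the convex hull of finitely many points stays in the hull when those points are perturbed slightly. Thus (10) holds for all pairs once $M$ is large. The resulting $SBLP+$ solution earns $\frac12\sum_l\lambda_l\,r\cdot z_l$. □

### 3.3 Window cuts and product cuts

We build blocking systems by splitting the blocks of a set system at random, an idea used in Ramsey theory (see Dudek and Rödl [5]).

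Let $H_1,\dots,H_L\subseteq\{1,\dots,L\}$ be *blocks*. Give each pair $(l,b)$ with $l\in H_b$ a sign. Each positive pair $(l,b)$ is a product with owner $l$. It blocks every $m\in H_b$ such that $m>l$ and $(m,b)$ is negative.

**Lemma 5.** *If $L\ge3$ and every block has at least $u$ elements, then some choice of signs gives $J\ge Lu/2$ and $OPT<4L$.*

**Proof**

Choose the signs independently and uniformly. For a set $U$ of segments, read the signs of $U\cap H_b$ in decreasing order of index. Let $G_b(U)$ be the length of the initial run of positive signs.

Given an offer set $S$, let $U$ be the set of segments that it does not block. If $(l,b)$ succeeds, then $l\in U$, and no larger member of $U\cap H_b$ has a negative sign in block $b$. So $l$ lies in the initial run. Consequently
$$OPT\le\max_U\sum_bG_b(U).$$

For fixed $U$, the variables $G_b(U)$ are independent and satisfy $\Pr(G_b(U)\ge i)\le2^{-i}$. Thus
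$$E\big[(3/2)^{G_b(U)}\big]\le\sum_{i\ge0}2^{-i-1}(3/2)^i=2.$$
Markov's inequality and a union bound over $U$ give
$$\Pr(OPT\ge4L)\le2^L\cdot2^L(2/3)^{4L}=(64/81)^L<\tfrac12.$$
With probability at least $1/2$, at least half the signs are positive. Some choice therefore has both properties. □

For the blocks we use the norm graphs of Kollár, Rónyai, and Szabó [11]. Let $q$ be a prime power and $\operatorname{Nm}:\mathbb F_{q^{k+1}}\to\mathbb F_q$ the norm. They prove that, for distinct $a_1,\dots,a_{k+1}\in\mathbb F_{q^{k+1}}$, at most $(k+1)!$ elements $b$ satisfy $\operatorname{Nm}(a_i+b)=1$ for every $i$.

**Theorem 3.** *Let $k\ge1$, let $q$ be a prime power, and let $L=q^{k+1}$. There is an MNL instance with $L$ segments in which*
$$V^k\ge\frac{L^{k/(k+1)}}{9\,(k+e\,(k+1)!)}\,V^{CDLP}.$$

**Proof**

Identify the segments with $\mathbb F_{q^{k+1}}$ in any order, and let $H_b=\{a:\operatorname{Nm}(a+b)=1\}$. There are $L$ blocks, each of size $(q^{k+1}-1)/(q-1)\ge q^k$. Any $k+1$ segments lie together in at most $s=(k+1)!$ blocks. Choose signs by Lemma 5, and put $\beta=1/(k+es)$.

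We claim that every window $K_Q$ of order $k$ has a random subset in which each product of $K_Q$ succeeds with probability at least $\beta$. Note that $(l,b)\in K_Q$ implies $Q\subseteq H_b$. Use the following mixture.

* For each $l\in Q$, with probability $\beta$, take $K_Q\cap W_l$. All these products succeed.
* With the remaining probability $es\beta$, select each block independently with probability $1/s$. Take the products of $K_Q$ that come from selected blocks.

Consider $(l,b)\in K_Q$ with $l\notin Q$. A product of $K_Q$ that blocks $l$ must come from a block containing $Q\cup\{l\}$. That block is not $b$, because $(l,b)$ is positive. There are at most $s-1$ other such blocks. In the second case, therefore, $(l,b)$ succeeds with conditional probability at least
$$\frac1s\Big(1-\frac1s\Big)^{s-1}\ge\frac1{es}.$$
This proves the claim.

Put $x_j=8\beta/(9r_j)$, and take $\epsilon$ small. The claim and Lemma 4 give (4). By (9), $x|_{W_l}\le\lambda_lP_l(W_l)$, so Lemma 1 gives (3). Hence
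$$V^k\ge\tfrac89\beta J\ge\tfrac49\beta Lq^k.$$
For small $\epsilon$ we also have $V^{CDLP}\le4L$, so the ratio is at least $\beta q^k/9$. □

Imposing all product cuts does not improve the exponent of $SDCP_1$.

**Theorem 4.** *Let $q$ be a prime power and $L=q^2+q+1$. There is an MNL instance with $L$ segments in which $V^{SDCP+}\ge\frac{\sqrt L}{16}V^{CDLP}$.*

**Proof**

Take the points and lines of a projective plane of order $q$ as segments and blocks. Choose signs by Lemma 5 with $u=q+1$. Let $S_l$ equal $W_l$ or $D_l$, each with probability $1/2$.

All products shared by two segments $l$ and $m$ come from the unique line $b$ through them. So $C_l\cap C_m$ lies entirely in $W_l$ if $(l,b)$ is positive, and entirely in $D_l$ otherwise. In either case, $S_l\cap C_m$ is the whole intersection on one outcome of $S_l$ and empty on the other. The same holds for $S_m\cap C_l$, so all product cuts are satisfied.

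By (9), this solution earns at least
$$\frac{J}{2(1+J\epsilon)}\ge\frac{L(q+1)}{4(1+J\epsilon)}.$$
For small $\epsilon$ we have $V^{CDLP}\le4L$. The result follows because $q+1>\sqrt L$. □

Taking $q$ to be a power of two gives the orders in Table 1 for every $L$. Since $d\le L-1$ in these instances, the exponents are also exact as functions of $d$.

### 3.4 Complexity

For bounded consideration sets, $SDCP_1$ has polynomial size. Its guarantee is then within a polylogarithmic factor of the best achievable in polynomial time, unless P = NP. This follows from the independent-set reduction of [1, 4] and a theorem of Chan [3]: for all sufficiently large fixed $\Delta$, it is NP-hard to approximate the independence number of graphs of maximum degree $\Delta$ within a factor $\Omega(\Delta/\log^4\Delta)$.

**Proposition 3.** *For all sufficiently large fixed $d$, it is NP-hard to approximate $V^{CDLP}$ or $V^{DP}$ within a factor $\Omega(\sqrt d/\log^4d)$. This holds for MNL choice with consideration sets of at most $\sqrt d+1$ products.*

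**Proof**

Take a graph of maximum degree $\Delta=\lfloor\sqrt d\rfloor$, and number its vertices. Let each vertex be a segment owning one product, which blocks its higher-numbered neighbors. The products that succeed in any set form an independent set, and every independent set succeeds in full. So $OPT$ is the independence number.

Each consideration set has at most $\Delta+1$ products. Overlapping segments are at distance at most two, so each overlaps at most $\Delta^2\le d$ others. With $\epsilon=1/(2J(J+2))$, the instance has polynomial encoding length, and $|V^{CDLP}-OPT|\le1/2$ by Lemma 4. Since $OPT\ge1$, Chan's theorem applies with a constant-factor loss. □

## 4 Conclusions and further research

Under substitutable choice, window cuts of fixed order $k$ reduce the worst-case ratio of the segment-based bound from $d+1$ to $\Theta((d+1)^{k/(k+1)})$. The order $k$ trades the size of the enumerated sets against the guarantee. At order one, a few constraints per segment give the same worst-case order as all product cuts. At order two, the cuts improve the ratio of $SBLP+$ from $\Theta(L)$ to $\Theta(L^{2/3})$ with the same exponential dependence on intersection size.

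These are worst-case results. The extremal instances use widely separated fares, and we have not tested the cuts numerically. The leading constants also remain open: for product cuts, along the orders of Theorem 4, the worst-case ratio lies between $\sqrt L/16$ and $\sqrt{eL}$.

## References

[1] Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66**(6) 1661–1669.

[2] Bront, J. J. M., I. Méndez-Díaz, G. Vulcano. 2009. A column generation algorithm for choice-based network revenue management. *Operations Research* **57**(3) 769–784.

[3] Chan, S. O. 2016. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* **63**(3), Article 27.

[4] Désir, A., V. Goyal, J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* **70**(2) 893–904.

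[5] Dudek, A., V. Rödl. 2011. On $K_s$-free subgraphs in $K_{s+k}$-free graphs and vertex Folkman numbers. *Combinatorica* **31** 39–53.

[6] El Housni, O., H. Topaloglu. 2023. Joint assortment optimization and customization under a mixture of multinomial logit models: Value of personalized assortments. *Operations Research* **71**(4) 1197–1215.

[7] Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research* **67**(5) 1283–1299.

[8] Feng, Y., R. Niazadeh, A. Saberi. 2022. Near-optimal Bayesian online assortment of reusable resources. *Proceedings of the 23rd ACM Conference on Economics and Computation*.

[9] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[10] Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1) 212–232.

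[11] Kollár, J., L. Rónyai, T. Szabó. 1996. Norm-graphs and bipartite Turán numbers. *Combinatorica* **16** 399–406.

[12] Kunnumkal, S. 2014. Randomization approaches for network revenue management with customer choice behavior. *Production and Operations Management* **23**(9) 1617–1633.

[13] Kunnumkal, S., K. Talluri. 2019. Choice network revenue management based on new tractable approximations. *Transportation Science* **53**(6).

[14] Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing and Service Operations Management* **10**(2) 288–310.

[15] Ma, W., C. MacRury, J. Zhang. 2024. Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

[16] Ma, Y., P. Rusmevichientong, M. Sumida, H. Topaloglu. 2020. An approximation algorithm for network revenue management under nonstationary arrivals. *Operations Research* **68**(3) 834–855.

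[17] Meissner, J., A. Strauss, K. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22**(1) 71–87.

[18] Strauss, A. K., K. Talluri. 2017. Tractable consideration set structures for assortment optimization and network revenue management. *Production and Operations Management* **26**(7) 1359–1368.

[19] Talluri, K. 2011. A randomized concave programming method for choice network revenue management. Working Paper 1215, Universitat Pompeu Fabra, version of October 13, 2011.

[20] Wigderson, A. 1983. Improving the performance guarantee for approximate graph coloring. *Journal of the ACM* **30**(4) 729–735.
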